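# Short Proofs of the Capacity Bounds for the Cognitive Radio Channel with Confidential Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—Farsani and Ebrahimpour bounded the capacity-equivocation region of the cognitive radio channel with two confidential messages, a stochastic cognitive encoder and a deterministic primary encoder. This paper gives short, self-contained proofs of their outer and inner bounds for discrete memoryless channels. The proofs also cover the Gaussian channel, with a closure in the outer bound and finite mutual informations in the inner bound. The fourteen information inequalities of the outer bound are read off from one identity. For the inner bound, the transmitted sequences are drawn first and then placed at random addresses in a codebook. The messages and their secret parts are nested prefixes of these addresses, so one lemma gives both the encoder and the secrecy of the two messages. No typical sets, encoding-error analysis or Fourier-Motzkin elimination are needed. The Gaussian weak-interference region, with only the cognitive message confidential, follows from the inner bound and a direct converse.**

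***Keywords*—Cognitive Radio Channel; Capacity-Equivocation Region; Marton Coding; Soft Covering.**

## I. INTRODUCTION

A cognitive radio shares a band with a licensed user and exploits what it knows about that user's transmission. The standard model is the *Cognitive Radio Channel* (CRC) of Devroye, Mitran and Tarokh [2], an interference channel in which one transmitter knows both messages in advance.

Sharing a band also exposes each message to the wrong receiver. Following Wyner [3] and Csiszár and Körner [4], its protection is measured by equivocation. Liang et al. [5] solved the case in which the cognitive receiver decodes both messages. Farsani and Ebrahimpour [1] studied the case in which each receiver decodes its own message and both messages are confidential. Their results rest on an outer bound [1, Th. 1] and an inner bound [1, Th. 4], which together give a Gaussian capacity theorem [1, Th. 7]. We reprove these three theorems.

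The longest argument in [1] is that of the inner bound. As in Marton coding [6] and its secure version [7], the encoder searches the codebook for jointly typical codewords. The analysis uses an imported multivariate covering lemma, single-letter estimates modeled on [7], an auxiliary decoder at the eavesdropper, and Fourier-Motzkin elimination. It also treats the selected codeword as uniformly distributed [1, (A~28)]. Goldfeld, Kramer and Permuter [8, Sec. III] explain why a step of this kind is difficult when the eavesdropper knows the codebook.

The closest later proofs that we know of concern the broadcast channel. In [8], a likelihood encoder is used and a separate lemma shows that its selection is nearly uniform. Belzig et al. [9], who allow quantum outputs, analyze reliability under a law in which a correlated pair is planted in the codebook. For secrecy they return to the likelihood encoder, with a one-sided resolvability lemma and a selector-balancing lemma. The random binning framework of Yassaee, Aref and Gohari [10] avoids codeword selection. It combines an independence theorem for bin indices of discrete sources with Slepian-Wolf decoding.

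Here the whole analysis takes place under a planted law, in which the addresses of the transmitted codewords are exactly uniform. No selection rule is ever analyzed. It remains to show that certain prefixes of the addresses are almost independent of certain observations, and this is one statement used three times. For the outer bound, we observe that the error made in replacing a block entropy by a single-letter entropy is the same at both receivers. It can then be carried along as a number.

The ingredients have known sources. Starting from i.i.d. sequences and reversing the construction is the method of Cuff [11] and of [10, Sec. 2.1]. Lemmas 1 and 2 below are versions of position-based decoding and of the convex-split (soft-covering) lemma; see Anshu, Jain and Warsi [12]. The use of Jensen's inequality with fidelity follows Yassaee [13] and is related to the estimate of Hou and Kramer [14]. The telescoping form of the Csiszár sum identity appears in Kramer [15]. The Gaussian argument follows Costa [16] and Jovičić and Viswanath [17]. Our contribution is the arrangement of these tools into short, complete proofs. We claim no new rate region.

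Section II fixes the model, and Section III states the theorems with the ideas behind them. Full proofs are in the Appendix.

## II. PRELIMINARIES AND DEFINITIONS

Logarithms are binary, $[x]_+=\max\{x,0\}$, and $\psi(x)=\frac12\log(1+x)$. Auxiliary random variables take values in standard Borel spaces. Distances between laws are in total variation.

***Definition 1:*** A *discrete CRC* is a memoryless channel $\mathbb P(y_1,y_2|x_1,x_2)$ with finite alphabets. The *Gaussian CRC* is

$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,\tag{1}$$

with standard Gaussian noises and power constraints $\mathbb E\|X_j^n\|^2\le nP_j$.

A length-$n$ code has independent messages $M_1,M_2$, uniform on sets of sizes $2^{nR_j+O(1)}$, where the $O(1)$ absorbs rounding. The input $X_1^n$ is a random function of $(M_1,M_2)$, while $X_2^n$ is a deterministic function of $M_2$. Receiver $j$ estimates $M_j$ from $Y_j^n$.

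***Definition 2:*** A quadruple $(R_1,R_2,R_{e,1},R_{e,2})\in\mathbb R_+^4$ is *achievable* if some sequence of codes has vanishing average error probability and

$$R_{e,1}\le\liminf_n\tfrac1nH(M_1|Y_2^n),\qquad R_{e,2}\le\liminf_n\tfrac1nH(M_2|Y_1^n).$$

The *capacity-equivocation region* $\mathfrak C$ is the closure of the set of achievable quadruples.

In every single-letter expression, $(Y_1,Y_2)$ is generated from $(X_1,X_2)$ by the channel. In the Gaussian case, single-letter inputs satisfy $\mathbb EX_j^2\le P_j$.

## III. MAIN RESULTS

We start with the outer bound. Consider laws of $(W,U,V,X_1,X_2)$ in which $W$ is a function of $U$ and also of $V$, and $X_2$ is a function of $V$. Put

$$\mu=\min_{j=1,2}I(W;Y_j),\qquad \lambda=\min_{j=1,2}I(V;Y_j|X_2).$$

***Theorem 1)*** *Let $\mathfrak R_o$ be the union, over these laws, of the quadruples with $0\le R_{e,j}\le R_j$ and*

$$\begin{aligned}
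R_1&\le I(U;Y_1|W)+\mu,\\
R_1&\le I(U;Y_1|V)+\lambda,\\
R_2&\le I(V;Y_2|W)+\mu,\\
R_1+R_2&\le I(U;Y_1|V)+I(V;Y_2|W)+\mu,\\
R_1+R_2&\le I(V;Y_2|U)+I(U;Y_1|W)+\mu,\\
R_{e,1}&\le [I(U;Y_1|F)-I(U;Y_2|F)]_+,\qquad F=W,\,V,\\
R_{e,2}&\le [I(V;Y_2|F)-I(V;Y_1|F)]_+,\qquad F=W,\,U.
\end{aligned}\tag{2}$$

*For a discrete CRC, $\mathfrak C\subseteq\mathfrak R_o$. For the Gaussian CRC, $\mathfrak C$ lies in the closure of $\mathfrak R_o$.*

***Remark 1:*** This gives [1, Th. 1]. The Markov chains $W\to U\to(X_1,X_2)$ and $W\to V\to(X_1,X_2)$ required there hold automatically, and $V$ may be written as $(V,X_2)$. Each of the first five lines of (2) gives two inequalities, one for each $j$ in the minimum. After the chain rule, these are the ten rate constraints of [1, (2)]. The last two lines are its four equivocation constraints.

Next is the inner bound. Given any law of $(Q,W,V,U,X_1,X_2)$, write $S=(W,X_2)$ and

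$$\begin{gathered}
A_0=I(S;Y_2|Q),\qquad A_1=I(U;Y_1|Q),\qquad A_2=I(V;Y_2|S,Q),\\
D_1=I(U;S|Q),\qquad D=I(U;S,V|Q),\\
E_1=I(U;S,V,Y_2|Q),\qquad E_2=I(V;U,Y_1|S,Q).
\end{gathered}$$

***Theorem 2)*** *Consider a discrete or Gaussian CRC and a law for which these seven quantities are finite. Then $\mathfrak C$ contains every nonnegative quadruple with*

$$\begin{aligned}
R_1&\le\min\{A_1-D_1,\ A_1+A_2-D\},\\
R_2&\le A_0+A_2,\\
R_1+R_2&\le A_0+A_1+A_2-D,\\
R_{e,j}&\le\min\{R_j,\ [A_j-E_j]_+\},\qquad j=1,2.
\end{aligned}\tag{3}$$

The union of these sets is the region of [1, Th. 4]. Finiteness is automatic when all alphabets are finite.

The idea of the proof is as follows. Draw all the sequences i.i.d., and write $U^n$ at a random binary address in a list of independent decoys. Receiver 1 finds the address if it has slightly fewer than $nA_1$ bits. On the other hand, a prefix of the address is hidden from an observer of $B^n$ if more than $nI(U;B|Q)$ bits come after it. We take the message to be a prefix, and its secret part to be a shorter prefix. The same is done with $V^n$. Hiding the messages from the codebook makes the construction a code, and hiding the secret parts from the wrong receivers gives the equivocations.

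Finally, we recover the Gaussian capacity theorems [1, Ths. 7 and 3].

***Theorem 3)*** *For the Gaussian CRC with $|b|\le1$ and no secrecy requirement on $M_2$, the capacity-equivocation region is the union over $\alpha\in[0,1]$ of the nonnegative triples with $R_{e,1}\le R_1$ and*

$$\begin{aligned}
R_1&\le\psi(\alpha P_1),\\
R_2&\le\psi\!\left(\frac{\big(|b|\sqrt{(1-\alpha)P_1}+\sqrt{P_2}\big)^2}{1+\alpha b^2P_1}\right),\\
R_{e,1}&\le\psi(\alpha P_1)-\psi(\alpha b^2P_1).
\end{aligned}\tag{4}$$

*If also $ab=1$, then $\mathfrak C$ consists of these triples together with $R_{e,2}=0$.*

***Remark 2:*** The semi-deterministic results [1, Ths. 5 and 6] and the converse of the less-noisy result [1, Th. 2] use only the statements of the two bounds. We do not repeat those deductions. The direct part of [1, Th. 2] is taken there from [5] and is not reproved here.

## CONCLUSION

The outer bound of [1] reduces to a telescoping identity and Fano's inequality. Its inner bound reduces to two facts about a sequence placed among decoys: its address can be found in a short list, and the sequence is nearly undetectable in a long one. The same argument serves discrete and Gaussian channels. As in [1], the primary encoder is deterministic throughout.

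## APPENDIX

***Proof of Theorem 1)*** Take codes achieving a given quadruple. Clearly $R_{e,j}\le R_j$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. As in [1], put

$$W_t=(Y_1^{t-1},Y_{2,t+1}^n),\quad W=(T,W_T),\quad U=(W,M_1),\quad V=(W,M_2),$$

with $X_j=X_{j,T}$ and $Y_j=Y_{j,T}$. This law is admissible because the channel is memoryless and $X_2$ is a function of $(T,M_2)$. In the Gaussian case, entropies of outputs are differential entropies, which are finite by the power constraints.

*The identity.* For any subset $B$ of the two messages,

$$H(Y_1^t,Y_{2,t+1}^n|B)-H(Y_1^{t-1},Y_{2,t}^n|B)=H(Y_{1,t}|W_t,B)-H(Y_{2,t}|W_t,B).$$

Summed over $t$, the left side telescopes to $H(Y_1^n|B)-H(Y_2^n|B)$. Hence

$$\delta(B)\triangleq\tfrac1nH(Y_j^n|B)-H(Y_j|W,B)$$

*is the same for $j=1$ and $j=2$*. Subtracting two instances of this definition gives

$$\tfrac1nI(M_i;Y_j^n|B)=I(M_i;Y_j|W,B)+\delta(B)-\delta(B,M_i).\tag{A1}$$

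The chain rule, run forward for $j=1$ and backward for $j=2$, gives

$$H(Y_j|W,B)\le\tfrac1nH(Y_j^n|B)\le H(Y_j|T,B).$$

Since $X_2$ is a function of $(T,M_2)$, it follows that

$$\delta(B)\ge0,\qquad\delta(\emptyset)\le\mu,\qquad\delta(M_2)\le\lambda.\tag{A2}$$

*Rates.* By Fano's inequality, $nR_i\le I(M_i;Y_i^n|B)+o(n)$ when $B$ is empty or is the other message. So (A1) and (A2) give, up to $o(1)$,

$$\begin{aligned}
R_1&\le I(U;Y_1|W)+\mu-\delta(M_1),&\qquad R_2&\le I(V;Y_2|U)+\delta(M_1),\\
R_1&\le I(U;Y_1|V)+\delta(M_2),&\qquad R_2&\le I(V;Y_2|W)+\mu-\delta(M_2).
\end{aligned}$$

With (A2), these imply the first three lines of (2). Adding the two inequalities in each row gives the two sum-rate lines.

*Equivocations.* For $B=\emptyset$ or $B=M_2$, both $H(B|Y_2^n)$ and $H(M_1|Y_1^n,B)$ are $o(n)$. Therefore

$$\begin{aligned}
nR_{e,1}&\le H(M_1|Y_2^n,B)-H(M_1|Y_1^n,B)+o(n)\\
&=I(M_1;Y_1^n|B)-I(M_1;Y_2^n|B)+o(n).
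\end{aligned}\tag{A3}$$

On substituting (A1), the $\delta$ terms cancel and leave the two bounds on $R_{e,1}$. Exchanging the indices gives those on $R_{e,2}$. Thus $\mathfrak C$ lies in the closure of $\mathfrak R_o$.

*Removing the closure.* This step is implicit in [1]. We show that $\mathfrak R_o$ is closed for a discrete CRC. Given a sequence of admissible laws, let $\pi_0,\pi_1,\pi_2,\pi_3$ be the conditional distributions of $X=(X_1,X_2)$ given $W$, $U$, $V$ and $(U,V)$. Each term of (2), and also $H(X_2|V)=0$, is a weakly continuous function of the joint law of $X$ and $\Pi=(\pi_0,\dots,\pi_3)$. By compactness, pass to a weak limit of these joint laws.

The relations $\mathbb E[(\mathbf 1\{X=x\}-\pi_1(x))\varphi(\pi_0,\pi_1)]=0$, for continuous $\varphi$, survive the limit, as do their analogues for the other $\pi_i$. So $\pi_0,\dots,\pi_3$ remain the conditional distributions of $X$ given $\pi_0$, $(\pi_0,\pi_1)$, $(\pi_0,\pi_2)$ and $\Pi$, respectively. Encode $\Pi$ as a binary sequence, let $\Gamma$ be an independent sequence of fair bits, and set

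$$W=\pi_0,\qquad U=(\pi_0,\pi_1,\Gamma),\qquad V=(\pi_0,\pi_2,\Gamma\oplus\Pi).$$

Each of $\Gamma$ and $\Gamma\oplus\Pi$ is independent of $(X,\Pi)$, and together they determine $\Pi$. This admissible law therefore has the same four conditional distributions, and it attains all the limiting values in (2). ■

***Proof of Theorem 2)*** We first set up lists and prove two lemmas. In the lemmas, $(Q,S,U,V,Y)$ is an arbitrary tuple with $n$ i.i.d. copies, and the mutual informations that appear are finite. *Fresh* randomness is independent of everything else.

An $\ell$-bit *list for $U$ given $Q$* is an array $\mathcal L$ indexed by $\{0,1\}^\ell$ and built with fresh randomness as follows. The sequence $U^n$ is written at a uniform *address* $J$. Every other entry is an independent *decoy* drawn from $P_{U|Q}^n(\cdot|Q^n)$. The *rate* of the list is $\lim\ell/n$. Two properties are immediate.

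- Given $Q^n$ and $J$, the entries are i.i.d. Hence $J$ is independent of $(Q^n,\mathcal L)$.
- If $K$ is a prefix of $J$ of fixed length, the entries whose addresses start with $K$ form a shorter list $\mathcal L[K]$. One can build $\mathcal L[K]$ first and then *complete* it to $(K,\mathcal L)$, by drawing $K$ and the remaining decoys with fresh randomness.

Write $F\mathbin{\dot\perp}G\mid B$ if the distance between $P_{FGB}$ and $P_BP_{F|B}P_{G|B}$ tends to zero. This relation is preserved when $F$ and $G$ are processed separately using $B$ and fresh randomness, because applying a common kernel does not increase total variation.

*Lemma 1) If a list $\mathcal L$ for $U$ given $Q$ has one entry, or has rate $r<I(U;Y|Q)$, then its address can be recovered from $(Q^n,\mathcal L,Y^n)$ with vanishing error probability.*

*Proof of Lemma 1)* The first case is trivial. Otherwise choose $r<t<I(U;Y|Q)$, and look for the entry at which $dP_{U^n|Y^nQ^n}/dP_{U^n|Q^n}$ exceeds $2^{nt}$. By the law of large numbers, $U^n$ passes this test with probability tending to one. At a decoy the density has mean one, so each decoy passes with probability at most $2^{-nt}$. The union bound finishes the proof. ■

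*Lemma 2) Let $\mathcal L$ be a list of rate $r$ for $U$ given $Q$, and let $\mathcal L'$ be a list of rate $r'$ for $V$ given $(Q,S)$. If*

$$r>I(U;S|Q),\qquad r+r'>I(U;S,V|Q),$$

*then $\mathcal L\mathbin{\dot\perp}(S^n,\mathcal L')\mid Q^n$. In particular, taking $V$ constant, $r>I(U;S|Q)$ implies $\mathcal L\mathbin{\dot\perp}S^n\mid Q^n$.*

*Proof of Lemma 2)* Let the lists have $N$ and $N'$ entries, denoted $U(k)$ and $V(l)$. Let $P$ be the law of $(Q^n,\mathcal L,S^n,\mathcal L')$, and let $\bar P$ be the conditional product law to which it is compared. Suppressing $Q^n$ in the arguments, put

$$f(u;s,v)=\frac{dP_{U^n|S^nV^nQ^n}}{dP_{U^n|Q^n}},\qquad g(u;s)=\frac{dP_{U^n|S^nQ^n}}{dP_{U^n|Q^n}}.$$

Given that the addresses are $k$ and $l$, the true law has density $f(U(k);S^n,V(l))$ with respect to $\bar P$. Hence

$$\Lambda\triangleq\frac{dP}{d\bar P}=\frac1{NN'}\sum_{k,l}f(U(k);S^n,V(l)).$$

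Under the true law, condition on the addresses and on $(Q^n,S^n,U^n,V^n)$. A term whose first argument is a decoy has mean $1$. A term that pairs $U^n$ with a decoy of $\mathcal L'$ has mean $g(U^n;S^n)$. The one remaining term is $f(U^n;S^n,V^n)$. So the conditional mean of $\Lambda$ is at most $1+\xi$, where

$$\xi=\frac{g(U^n;S^n)}{N}+\frac{f(U^n;S^n,V^n)}{NN'}.$$

The law of large numbers and the two hypotheses give $\xi\to0$ in probability. By Jensen's inequality and bounded convergence,

$$\mathbb E_{\bar P}\sqrt\Lambda=\mathbb E_P\,\Lambda^{-1/2}\ge\mathbb E\,(1+\xi)^{-1/2}\to1.$$

Factor $\Lambda-1=(\sqrt\Lambda-1)(\sqrt\Lambda+1)$ and apply Cauchy-Schwarz. The distance between $P$ and $\bar P$ is then

$$\tfrac12\mathbb E_{\bar P}|\Lambda-1|\le\big(2-2\,\mathbb E_{\bar P}\sqrt\Lambda\big)^{1/2}\to0.\qquad■$$

Say that a string $K$ of $\ell=O(n)$ bits is *hidden from* $B$ if $P_{KB}$ is at vanishing distance from $\mathrm{Unif}\times\nu_n$, for some laws $\nu_n$. In that case

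$$H(K|B)\ge\ell-o(n).\tag{A4}$$

Indeed, for each value of $B$, fewer than $2^\ell/n$ strings have conditional probability above $n2^{-\ell}$. The event that $K$ is such a string has probability at most $1/n$ under $\mathrm{Unif}\times\nu_n$, and hence $o(1)$ under $P_{KB}$. Outside this event, $-\log P(K|B)\ge\ell-\log n$.

*Choice of Rates:* Fix a quadruple satisfying (3). If $R_1=0$, first replace $U$ by a constant, which keeps (3) valid. The part of $R_2$ to be carried by $V$ is

$$\rho=\min\{R_2,\ A_2,\ A_1+A_2-D-R_1\}\ \ge0.$$

The second and third lines of (3) give $R_2-\rho\le A_0$. Also, $R_1\le A_1-D_1$ and $D-D_1=I(U;V|S,Q)\le E_2$, so the last entry of the minimum is at least $A_2-E_2$. Hence $R_{e,2}\le\rho$.

Since $\mathfrak C$ is closed, it suffices to achieve $\theta$ times the quadruple for each $\theta\in(0,1)$. Choose $\eta\in(\theta,1)$ so close to $1$ that

$$\begin{aligned}
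&\eta A_1-\theta R_1>D_1\ \text{ and }\ \eta(A_1+A_2)-\theta(R_1+\rho)>D&&\text{if }R_1>0,\\
&\eta A_j-\theta R_{e,j}>E_j&&\text{if }R_{e,j}>0.
\end{aligned}\tag{A5}$$

This is possible because these strict inequalities hold at $\eta=1$. Below, a string of rate $r$ has $\lfloor nr\rfloor$ bits.

*Random Codebook Generation:* Draw $n$ i.i.d. copies of $(Q,S,U,V,X_1,Y_1,Y_2)$ and form three lists.

| List | For | Address | Rate |
|---|---|---|---|
| $\mathcal L_S$ | $S$ given $Q$ | $J_0$ | $\theta(R_2-\rho)$ |
| $\mathcal L_U$ | $U$ given $Q$ | $J_1$ | $\eta A_1$ |
| $\mathcal L_V$ | $V$ given $(Q,S)$ | $J_2$ | $\eta A_2$ |

Attach $\mathcal L_V$ to entry $J_0$ of $\mathcal L_S$. To each decoy $s^n$ of $\mathcal L_S$, attach an equally large array of independent draws from $P^n_{V|S,Q}(\cdot|s^n,Q^n)$. Call this two-level array $\mathcal B$. Given $Q^n$, it is an ordinary random superposition codebook, whatever the value of $(J_0,J_2)$. Thus

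$$J_1\text{ is independent of }(Q^n,\mathcal L_U),\qquad(J_0,J_2)\text{ is independent of }(Q^n,\mathcal B).\tag{A6}$$

The codebook is $C=(Q^n,\mathcal L_U,\mathcal B)$. The messages and their secret parts are defined as follows.

- $M_1$ is the prefix of $J_1$ of rate $\theta R_1$.
- $M_2=(J_0,M')$, where $M'$ is the prefix of $J_2$ of rate $\theta\rho$.
- $K_j$ is the prefix of $J_j$ of rate $\theta R_{e,j}$, so it is a function of $M_j$.

*Decoding:* Each list has one entry or has rate below the corresponding $A_j$. By Lemma 1, receiver 1 recovers $J_1$ from $(C,Y_1^n)$. Receiver 2 recovers $J_0$ from $(C,Y_2^n)$. This gives it $S^n$ and $\mathcal L_V$, and it then recovers $J_2$.

*Independence:* We apply Lemma 2 three times, with the rate conditions supplied by (A5). In each case we complete the lists, using fresh randomness on the two sides.

1. The lemma gives $\mathcal L_U[M_1]\mathbin{\dot\perp}(S^n,\mathcal L_V[M'])\mid Q^n$. Completing,
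$$(M_1,\mathcal L_U)\mathbin{\dot\perp}(M_2,\mathcal B)\mid Q^n.$$
2. Its one-list case, with $(S,V,Y_2)$ in place of $S$, gives $\mathcal L_U[K_1]\mathbin{\dot\perp}(S^n,V^n,Y_2^n)\mid Q^n$. Completing,
$$(K_1,\mathcal L_U)\mathbin{\dot\perp}(\mathcal B,Y_2^n)\mid Q^n.$$
3. Its one-list case, with $((Q,S),V,(U,Y_1))$ in place of $(Q,U,S)$, gives $\mathcal L_V[K_2]\mathbin{\dot\perp}(U^n,Y_1^n)\mid Q^n,S^n$. Completing,
$$(K_2,\mathcal B)\mathbin{\dot\perp}(\mathcal L_U,Y_1^n)\mid Q^n,S^n.$$

By (A6), under the three conditional product laws the strings $(M_1,M_2)$, $K_1$ and $K_2$, respectively, are uniform and independent of the other displayed variables. For the third law, note that $S^n$ is a function of $(J_0,\mathcal B)$. Therefore

$$\begin{gathered}(M_1,M_2)\text{ is hidden from }C,\\ K_1\text{ is hidden from }(C,Y_2^n),\qquad K_2\text{ is hidden from }(C,Y_1^n).\end{gathered}\tag{A7}$$

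The cases left out of (A5) are trivial. If $R_1=0$, then $M_1$ is empty and $\mathcal L_U$ is constant, so the first claim is (A6). If $R_{e,j}=0$, then $K_j$ is empty.

*Encoding:* In the experiment above, $X_2^n$ is a component of entry $J_0$ of $\mathcal L_S$, so it is a function of $(M_2,C)$. The lists were built without using the outputs. Hence, given the inputs, messages and codebook, the outputs follow the channel law.

Now replace the law of $(M_1,M_2,C)$ by the product $\mathrm{Unif}\times\nu_n$ from the first claim of (A7). Keep the function producing $X_2^n$, the kernel $P_{X_1^n|M_1M_2C}$ (defined arbitrarily on null sets), the channel and the decoders. For every value of $C$, this is a code with uniform independent messages and a deterministic primary encoder.

The joint law of messages, codebook, inputs and outputs has changed by $o(1)$. So the error probability still vanishes, and $K_1,K_2$ are still hidden as in (A7).

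*Equivocation Calculation:* Let $\ell_j$ be the length of $K_j$. By (A4), the quantity

$$P_e(c)+\frac{\ell_1-H(K_1|Y_2^n,C=c)}n+\frac{\ell_2-H(K_2|Y_1^n,C=c)}n$$

has mean $o(1)$ over $c$. Its three terms are nonnegative, so some codebook makes all three $o(1)$. Since $K_j$ is a function of $M_j$, that code has equivocation rates at least $\theta R_{e,j}-o(1)$. This proves the theorem for a discrete CRC.

*Power Constraints:* In the Gaussian case, the inputs of the original experiment are i.i.d. So $\|X_j^n\|^2\le nP_j/\theta$ with probability tending to one, and this remains true after the change of law. Before fixing $C$, replace any input that violates this bound by zero. This changes the law by a further $o(1)$ and keeps the primary encoder deterministic. Finally, to obtain block length $m$, take $n=\lfloor\theta m\rfloor$ and pad the inputs with zeros. The power constraints now hold surely, and all four rates are multiplied by one more factor $\theta$. Let $\theta\to1$. ■

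***Proof of Theorem 3)*** *Direct part.* We use Costa's choice of auxiliary variable [16]. Let $W\sim\mathcal N(0,1)$ and $G\sim\mathcal N(0,\alpha P_1)$ be independent, and let $V,Q$ be constant. Take $\beta=\pm\sqrt{(1-\alpha)P_1}$ with $b\beta\ge0$, and put $\kappa=\alpha P_1/(1+\alpha P_1)$. Set

$$X_1=G+\beta W,\qquad X_2=\sqrt{P_2}\,W,\qquad U=G+\kappa(\beta+a\sqrt{P_2})W.$$

The variable $U-\kappa Y_1=(1-\kappa)G-\kappa Z_1$ is uncorrelated with $W$ and with $G+Z_1$. It is therefore independent of $(W,Y_1)$, so $I(U;W|Y_1)=0$. Hence

$$A_1-D_1=I(U;Y_1|W)=\psi(\alpha P_1),$$
$$A_1-E_1=\psi(\alpha P_1)-I(U;Y_2|W)=\psi(\alpha P_1)-\psi(\alpha b^2P_1).$$

Moreover $A_2=0$, $D=D_1$, and $A_0=I(W;Y_2)$ is the bound on $R_2$ in (4). All seven quantities are finite, so Theorem 2 gives (4).

*Converse.* We use the conditional entropy power inequality [18, Sec. 2.2]. It states that if $N\sim\mathcal N(0,\sigma^2I_n)$ is independent of $(F,M)$, then

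$$2^{2h(F+N|M)/n}\ge2^{2h(F|M)/n}+2\pi e\sigma^2.$$

Each receiver's error probability and equivocation depend only on its own marginal channel. We may therefore take $Z_2=bZ_1+\sqrt{1-b^2}\,Z'$, with $Z'$ an independent standard Gaussian. Given $M_2$, the input $X_2^n$ is known, and the outputs are equivalent to

$$\tilde Y_1=X_1^n+Z_1^n,\qquad\tilde Y_2=bX_1^n+Z_2^n=b\tilde Y_1+\sqrt{1-b^2}\,Z'^n.$$

Put $h_0=\frac n2\log2\pi e$. The entropy $h(\tilde Y_1|M_2)$ lies between $h_0$ and $h_0+n\psi(P_1)$. So for some $\alpha\in[0,1]$,

$$h(\tilde Y_1|M_2)=h_0+n\psi(\alpha P_1),\qquad h(\tilde Y_2|M_2)\ge h_0+n\psi(\alpha b^2P_1),\tag{A8}$$

where the second relation follows from the first by the entropy power inequality. Up to $o(n)$, Fano's inequality gives

$$nR_1\le I(X_1^n;\tilde Y_1|M_2)=n\psi(\alpha P_1).$$

Since $\tilde Y_2$ is degraded from $\tilde Y_1$, (A3) gives, again up to $o(n)$,

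$$nR_{e,1}\le I(M_1;\tilde Y_1|\tilde Y_2,M_2)\le I(X_1^n;\tilde Y_1|\tilde Y_2,M_2)=h(\tilde Y_1|M_2)-h(\tilde Y_2|M_2).$$

By (A8), this is the bound on $R_{e,1}$ in (4).

For $R_2$, let $\bar X=\mathbb E[X_1^n|M_2]$. We have $h(\tilde Y_1|M_2)\le h(X_1^n-\bar X+Z_1^n)$, so the Gaussian maximum-entropy bound and (A8) force $\mathbb E\|X_1^n-\bar X\|^2\ge n\alpha P_1$. Thus $\mathbb E\|\bar X\|^2\le n(1-\alpha)P_1$, and

$$|\mathbb E\langle X_1^n,X_2^n\rangle|=|\mathbb E\langle\bar X,X_2^n\rangle|\le n\sqrt{(1-\alpha)P_1P_2}.$$

The maximum-entropy bound now gives

$$h(Y_2^n)\le h_0+n\psi\!\left(b^2P_1+P_2+2|b|\sqrt{(1-\alpha)P_1P_2}\right).$$

Together with (A8) and $nR_2\le h(Y_2^n)-h(\tilde Y_2|M_2)+o(n)$, this is the bound on $R_2$. Pass to a subsequence along which $\alpha=\alpha_n$ converges. The union in (4) is closed, so the converse follows.

If $ab=1$, then $Y_2=bY_1+\sqrt{1-b^2}\,Z'$. Hence $H(M_2|Y_1^n)\le H(M_2|Y_2^n)=o(n)$, and $R_{e,2}=0$. ■
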